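\documentclass[9pt,technote]{IEEEtran}
\usepackage{amsmath,amssymb,amsthm}

\newtheorem{Assumption}{\bf Assumption}
\newtheorem{Lemma}{\bf Lemma}
\newtheorem{Theorem}{\bf Theorem}
\theoremstyle{definition}
\newtheorem{Remark}{\bf Remark}

\newcommand{\RR}{\mathbb{R}}
\newenvironment{Proof}{\noindent{\em Proof:\/}}{\hfill $\Box$\par}

\begin{document}

\title{A Short Proof of Adaptive Leader-Following Consensus for
Euler-Lagrange Systems over Jointly Connected Digraphs}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Liu and Huang showed that a control law based on the adaptive distributed
observer achieves leader-following consensus of uncertain Euler-Lagrange
systems over a jointly connected directed switching network, provided that the
linear leader has bounded velocity and the inertia, Coriolis and gravity terms
obey the usual bounds. We give a short, self-contained proof of their theorem,
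valid for all positive gains. One scalar differential inequality replaces the
stability theorems for switched systems, the converse Lyapunov function and the
generalized Barbalat lemma in the analysis of the observer. Like the original,
the proof needs a regression matrix that is bounded uniformly in the position.
We show that the hypotheses always allow this choice, and that an arbitrary
choice can fail.
\end{abstract}

\section{Introduction}

In the leader-following consensus problem, a group of agents has to track a
signal that only some of them receive. The problem is harder when the network
is directed and merely jointly connected, so that it may be disconnected at
every instant \cite{JLM03}, \cite{Moreau04}, \cite{RB05}. Euler-Lagrange (EL)
followers with unknown parameters are of particular interest because they
describe teams of robots. For a single EL system, adaptive tracking is achieved
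by the controller of Slotine and Li \cite{SL87}.

Cai and Huang carried this controller over to jointly connected networks, first
with a distributed observer \cite{CH14}, and then with an adaptive distributed
observer that also estimates the system matrix of the leader \cite{CH16}. The
latter result needs a neutrally stable leader and undirected links between the
followers. T.~Liu and Huang \cite[Theorem~1]{LH16} extended it to directed
links and to linear leaders with bounded velocity, such as ramps.

The proof in \cite{LH16} has several layers. It stacks the observer errors and
quotes from \cite{SH12a} the exponential stability of two linear switched
systems. From the transition matrix of one of them, it builds a time-varying
Lyapunov function to control the effect of the estimated system matrix. It then
applies the generalized Barbalat lemma of \cite{SH12b} twice, to the observer
and to the followers. W.~Liu and Huang \cite{WLH16} obtained exponential
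convergence of the observer from the same Lyapunov function, for a leader with
distinct imaginary eigenvalues. Later work states the perturbation step as a
separate lemma; see \cite{CSH22} and, in discrete time, \cite{LH18}. The
treatments that we know all start from the stability of an unperturbed switched
system and then perturb it.

Here we prove the theorem of \cite{LH16} without these layers. The only fact
about the network that we need is Lemma~\ref{lem:scalar}: scalar quantities
that are coupled over a jointly connected network to a leader of constant value
$1$ stay bounded above, even if each is allowed a small growth rate. We prove
it by counting nodes, and apply it once to each half of the observer. The
growth rate absorbs both the growth of the leader and the error in its
estimated matrix, and the constant $1$ absorbs the forcing term. Each follower
is then treated on its own by the classical single-robot argument. No result on
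consensus or on switched systems is quoted.

The earlier work closest in method is that of Yang, Meng, Shi, Hong and
Johansson \cite{YMSHJ16}, who synchronize identical agents with a small
Lipschitz constant by estimating exponentially weighted squared distances agent
by agent. The convexity inequality (\ref{eq:convex}) below is used there too.
Spreading an estimate from a root through the graph, and shifting a Laplacian
to get nonnegative coefficients, are standard in consensus theory
\cite{Moreau04}, \cite{RB05}. The energy function of a follower is from
\cite{SL87}, and the last step of our proof is Tao's alternative to Barbalat's
lemma \cite{Tao97}. Our contribution is the form of Lemma~\ref{lem:scalar} and
the reduction of the whole adaptive observer to it.

We write $\|\cdot\|$ for the Euclidean norm and its induced matrix norm. A
function \emph{decays exponentially} if it is $O(e^{-\lambda t})$ for some
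$\lambda>0$. A \emph{switching signal} is a map $\sigma$ from $[0,\infty)$ to a
finite set that is constant on intervals $[t_l,t_{l+1})$, where $t_0=0$ and
$t_{l+1}-t_l\ge\tau_0>0$. Differential equations and inequalities are
understood to hold between the switching instants $t_l$.

\section{Problem Formulation and Assumptions}

The setting is that of \cite{LH16}. The followers are the EL systems
\begin{equation}\label{eq:EL}
 M_i(q_i)\ddot q_i+C_i(q_i,\dot q_i)\dot q_i+G_i(q_i)=\tau_i,
 \quad i=1,\ldots,N,
\end{equation}
with positions $q_i\in\RR^n$ and inputs $\tau_i\in\RR^n$. The inertia matrix
$M_i$ is symmetric, positive definite and $C^1$, and $C_i$, $G_i$ are
continuous. These systems have two structural properties.

\textbf{\emph{Property 1:}} The matrix $\dot M_i-2C_i$ is skew symmetric.

\textbf{\emph{Property 2:}} There are a known continuous regression matrix
$Y_i$ and an unknown constant $\Theta_i\in\RR^p$ such that, for all
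$q,w,x,y\in\RR^n$,
\[
 M_i(q)x+C_i(q,w)y+G_i(q)=Y_i(q,w,x,y)\Theta_i .
\]

The leader is the linear system
\begin{equation}\label{eq:leader}
 \dot v=Sv,\qquad q_0=Cv,
\end{equation}
where $v\in\RR^m$ and $(C,S)$ is observable. The agents communicate over a
switching digraph $\bar{\mathcal G}_{\sigma(t)}$ on the nodes $0,\ldots,N$,
with weights $a_{ij}(t)\ge0$; the terminology is recalled in the Appendix. Node
$0$ is the leader. It uses no information from the others, so $a_{0j}=0$.

\textbf{\emph{Problem Description:}} Find a state feedback control law, in
which each follower uses only its own variables and those of its current
neighbors, such that for all initial conditions the closed-loop solution exists
on $[0,\infty)$ and, for $i=1,\ldots,N$,
\begin{equation}\label{eq:goal}
 q_i(t)-q_0(t)\to0,\qquad \dot q_i(t)-\dot q_0(t)\to0
 \quad\text{as } t\to\infty .
\end{equation}

We number the assumptions as in \cite{LH16}.

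\begin{Assumption}\label{as:S}
Every eigenvalue of $S$ has nonpositive real part.
\end{Assumption}

\begin{Assumption}\label{as:vel}
For each $v(0)$, the velocity $\dot q_0$ is bounded.
\end{Assumption}

\begin{Assumption}\label{as:EL}
For some positive constants $k_{\underline m},k_{\overline m},k_c,k_g$ and all
$i,q,w$, we have $k_{\underline m}I\le M_i(q)\le k_{\overline m}I$,
$\|C_i(q,w)\|\le k_c\|w\|$ and $\|G_i(q)\|\le k_g$.
\end{Assumption}

\begin{Assumption}\label{as:graph}
The network is jointly connected: there are $\epsilon>0$ and indices
$l_0<l_1<\cdots$ with $t_{l_{k+1}}-t_{l_k}<\epsilon$ such that, for each $k$,
all followers are reachable from node $0$ in the union of the digraphs active
on $[t_{l_k},t_{l_{k+1}})$.
\end{Assumption}

The next three remarks put the assumptions in the form we use.

\begin{Remark}\label{rem:leader}
The Gramian $W=\int_0^1e^{S^\top r}C^\top Ce^{Sr}dr$ is positive definite by
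observability, and
$\dot v(t)^\top W\dot v(t)=\int_t^{t+1}\|\dot q_0(r)\|^2dr$. Under
Assumption~\ref{as:vel}, therefore, $\dot v$ and $\ddot q_0=CS\dot v$ are
bounded. In particular, every solution of (\ref{eq:leader}) grows at most
linearly, so Assumption~\ref{as:S} holds.
\end{Remark}

\begin{Remark}\label{rem:cut}
Under Assumption~\ref{as:graph}, there are $T,\kappa>0$ such that, for every
$t\ge0$ and every proper subset $R$ of the nodes with $0\in R$,
\begin{equation}\label{eq:cut}
 \int_t^{t+T}a_{ij}(r)\,dr\ge\kappa
 \quad\text{for some } j\in R,\ i\notin R .
\end{equation}
Indeed, with $T=t_{l_0}+2\epsilon$, the interval $[t,t+T]$ contains some
$[t_{l_k},t_{l_{k+1}})$. The corresponding union digraph has an edge leaving
$R$, and this edge is active for a time at least $\tau_0$. So we may take
$\kappa$ to be $\tau_0$ times the smallest positive weight.
\end{Remark}

\begin{Remark}\label{rem:Y}
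The matrix in Property~2 is not unique. As is done tacitly in \cite{LH16}, we
work with one that satisfies, for every $c>0$,
\begin{equation}\label{eq:Y}
 \sup\big\{\|Y_i(q,w,x,y)\| :
 q\in\RR^n,\ \|w\|,\|x\|,\|y\|\le c\big\}<\infty .
\end{equation}
Under Assumption~\ref{as:EL}, this puts no restriction on the plant. The
vectors $\theta$ for which $Y_i\theta$ has the boundedness property
(\ref{eq:Y}) form a subspace of $\RR^p$. This subspace depends only on the
known function $Y_i$, and it contains $\Theta_i$ by Assumption~\ref{as:EL}. If
$\Pi_i$ is the orthogonal projection onto it, then $Y_i\Pi_i$ is a known
regression matrix for the same $\Theta_i$, and it satisfies (\ref{eq:Y}). If
$Y_i$ already satisfies (\ref{eq:Y}), then $\Pi_i=I$ and nothing changes.
\end{Remark}

\section{Main Results}

The adaptive distributed observer of \cite{CH16} is, for $i=1,\ldots,N$,
\begin{equation}\label{eq:obs}
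\begin{aligned}
 \dot S_i&=\mu_1\sum_{j=0}^Na_{ij}(t)(S_j-S_i),\\
 \dot\eta_i&=S_i\eta_i+\mu_2\sum_{j=0}^Na_{ij}(t)(\eta_j-\eta_i),
\end{aligned}
\end{equation}
where $S_0=S$, $\eta_0=v$ and $\mu_1,\mu_2>0$. Its solutions exist on
$[0,\infty)$, since the first equation is linear, and so is the second once the
$S_i$ are known. For a family $z=(z_0,\ldots,z_N)$ of scalars, vectors or
matrices, write
\[
 \Delta_iz=\sum_{j=0}^Na_{ij}(t)(z_j-z_i).
\]
The errors $\hat S_i=S_i-S$ and $\hat\eta_i=\eta_i-v$ vanish for $i=0$ and obey
\begin{equation}\label{eq:err}
 \dot{\hat S}_i=\mu_1\Delta_i\hat S,\qquad
 \dot{\hat\eta}_i=S\hat\eta_i+\hat S_i(\hat\eta_i+v)+\mu_2\Delta_i\hat\eta .
\end{equation}
We shall handle both equations with the following lemma.

\begin{Lemma}\label{lem:scalar}
Under Assumption~\ref{as:graph}, for each $\mu>0$ there is $\gamma^*>0$ with
the following property. Let $0<\gamma\le\gamma^*$, let $z_0\equiv1$, and let
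$z_1,\ldots,z_N:[0,\infty)\to\RR$ be continuous and piecewise $C^1$, with
\begin{equation}\label{eq:z}
 \dot z_i\le\gamma z_i+\mu\Delta_iz
\end{equation}
for all large $t$. Then every $z_i$ is bounded above.
\end{Lemma}

\begin{Proof}
Choose $\beta$ with $\beta\ge\mu\sum_ja_{ij}(t)$ for all $i$ and $t$. Put
$\delta=\min\{1,\mu\kappa\}$ and $L=NT$, and define $\gamma^*>0$ by
\[
 e^{-\gamma^*L}=1-\tfrac12\delta^Ne^{-\beta L}.
\]
Let (\ref{eq:z}) hold for $t\ge r$; for $i=0$ it holds trivially. Take $b\ge2$
with $z_i(r)\le b$ for all $i$, and set
\[
 y_i(t)=e^{\beta(t-r)}\big(b-e^{-\gamma(t-r)}z_i(t)\big),\qquad t\ge r .
\]
Then $y_i(r)\ge0$, $y_0(r)\ge b/2$, and (\ref{eq:z}) becomes
\[
 \dot y_i\ge\Big(\beta-\mu\sum_ja_{ij}\Big)y_i+\mu\sum_ja_{ij}y_j .
\]
The coefficients on the right are nonnegative and add up to $\beta$. Hence
$u=\max\{0,-y_0,\ldots,-y_N\}$ satisfies $u(t)\le\beta\int_r^tu$, and $u=0$ by
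Gronwall's inequality. Thus all $y_i$ are nonnegative and nondecreasing, and
$\dot y_i\ge\mu a_{ij}y_j$ for all $i,j$.

We claim that, for $k=0,\ldots,N$, there is a set $R$ of $k+1$ nodes,
containing $0$, on which $y_j(r+kT)\ge\delta^kb/2$. For $k=0$, take $R=\{0\}$.
Given $R$ for some $k<N$, apply (\ref{eq:cut}) at $t=r+kT$ to get $j\in R$ and
$i\notin R$ with
\[
 y_i(t+T)\ge\mu\kappa\,y_j(t)\ge\delta^{k+1}b/2 .
\]
The nodes of $R$ keep their bound by monotonicity, so $R\cup\{i\}$ serves for
$k+1$.

For $k=N$, the claim says that $z_i(r+L)\le e^{(\gamma-\gamma^*)L}b\le b$ for
all $i$. Also $z_i\le e^{\gamma L}b$ on $[r,r+L]$, because $y_i\ge0$. Repeating
the argument from $r+L,r+2L,\ldots$ with the same $b$ gives
$z_i\le e^{\gamma L}b$ on $[r,\infty)$.
\end{Proof}

\begin{Lemma}\label{lem:obs}
Under Assumptions~\ref{as:S} and \ref{as:graph}, for all $\mu_1,\mu_2>0$ and
all initial conditions, $\hat S_i$, $\hat\eta_i$ and their first derivatives
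decay exponentially.
\end{Lemma}

\begin{Proof}
Fix $\gamma>0$ so small that Lemma~\ref{lem:scalar} applies with $\mu=\mu_1$
and with $\mu=\mu_2$. Let $\zeta_i$ be the entry of $\hat S_i$ in any fixed
position. For either sign, $z_i=1\pm e^{\gamma t}\zeta_i$ satisfies
$\dot z_i=\gamma(z_i-1)+\mu_1\Delta_iz$, and so is bounded above. Hence
$\hat S_i=O(e^{-\gamma t})$.

By Assumption~\ref{as:S}, $v$ grows at most polynomially, so
$f_i=e^{\gamma t/4}\hat S_iv\to0$. Also $S-\frac\gamma4I$ is Hurwitz, so
$PS+S^\top P=\frac\gamma2P-I$ for some symmetric $P>0$. This time let
\[
 x_i=e^{\gamma t/4}\hat\eta_i,\qquad z_i=1+x_i^\top Px_i .
\]
By (\ref{eq:err}),
$\dot x_i=(S+\frac\gamma4I)x_i+\hat S_ix_i+f_i+\mu_2\Delta_ix$. Expanding
$(x_j-x_i)^\top P(x_j-x_i)\ge0$ gives
\begin{equation}\label{eq:convex}
 2x_i^\top P(x_j-x_i)\le z_j-z_i .
\end{equation}
Therefore
\begin{align*}
 \dot z_i-\gamma z_i-\mu_2\Delta_iz
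 &\le-\gamma-\|x_i\|^2+2x_i^\top P(\hat S_ix_i+f_i)\\
 &\le\big(2\|P\hat S_i\|-\tfrac12\big)\|x_i\|^2+\big(2\|Pf_i\|^2-\gamma\big).
\end{align*}
Both brackets are negative for large $t$. By Lemma~\ref{lem:scalar}, the $z_i$
are bounded, that is, $\hat\eta_i=O(e^{-\gamma t/4})$. The derivatives then
decay exponentially by (\ref{eq:err}).
\end{Proof}

We turn to the control law of \cite{CH16}, \cite{LH16}. Given $\alpha>0$, define
\begin{equation}\label{eq:ref}
 \dot q_{ri}=CS_i\eta_i-\alpha(q_i-C\eta_i),\qquad s_i=\dot q_i-\dot q_{ri}.
\end{equation}
Follower $i$ can compute the derivative $\ddot q_{ri}$ from $\dot q_i$ and
(\ref{eq:obs}). It applies
\begin{equation}\label{eq:law}
 \tau_i=-K_is_i+Y_i\hat\Theta_i,\qquad
 \dot{\hat\Theta}_i=-\Lambda_i^{-1}Y_i^\top s_i,
\end{equation}
where $Y_i=Y_i(q_i,\dot q_i,\ddot q_{ri},\dot q_{ri})$.

\begin{Theorem}[Liu and Huang \cite{LH16}]\label{thm}
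Let Assumptions~\ref{as:vel} to \ref{as:graph} hold, and take regression
matrices that satisfy (\ref{eq:Y}), as is always possible by
Remark~\ref{rem:Y}. Then, for all $\mu_1,\mu_2,\alpha>0$ and all symmetric
positive definite $K_i,\Lambda_i$, the control law (\ref{eq:obs}),
(\ref{eq:ref}), (\ref{eq:law}) solves the leader-following consensus problem.
\end{Theorem}

\begin{Proof}
Fix $i$, and put $\tilde q_i=q_i-q_0$,
$\tilde\Theta_i=\hat\Theta_i-\Theta_i$ and
\[
 \rho_i=C(S+\alpha I)\hat\eta_i+C\hat S_i(\hat\eta_i+v).
\]
By Remark~\ref{rem:leader} and Lemma~\ref{lem:obs}, $\rho_i$ and $\dot\rho_i$
decay exponentially. In these variables, (\ref{eq:ref}) reads
\begin{align}
 \dot q_{ri}&=\dot q_0-\alpha\tilde q_i+\rho_i, \label{eq:qr}\\
 \dot{\tilde q}_i&=-\alpha\tilde q_i+s_i+\rho_i, \label{eq:filter}
\end{align}
while (\ref{eq:EL}), (\ref{eq:law}) and Property~2 give
\begin{equation}\label{eq:s}
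 M_i\dot s_i=-(C_i+K_i)s_i+Y_i\tilde\Theta_i .
\end{equation}
The weights $a_{ij}$ do not appear in (\ref{eq:ref}), so $s_i$ is continuous,
even at the switching instants. By Property~1, the continuous function
$V_i=\frac12(s_i^\top M_is_i+\tilde\Theta_i^\top\Lambda_i\tilde\Theta_i)$
satisfies
\begin{equation}\label{eq:V}
 \dot V_i=-s_i^\top K_is_i .
\end{equation}
Since $M_i\ge k_{\underline m}I$, it follows that, on the maximal interval of
existence, $s_i$ and $\tilde\Theta_i$ are bounded and $\|s_i\|^2$ is
integrable. The stable filter (\ref{eq:filter}) then has a bounded input, so
$\tilde q_i$ and $\dot{\tilde q}_i$ are bounded. In particular, the solution
exists on $[0,\infty)$.

As $\dot q_0$ and $\ddot q_0$ are bounded, so are $\dot q_i$ and, by
(\ref{eq:qr}), $\dot q_{ri}$ and $\ddot q_{ri}$. Now (\ref{eq:Y}),
(\ref{eq:s}) and Assumption~\ref{as:EL} show that $\dot s_i$ is bounded. Hence
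\[
 \Big|\frac{d}{dt}\|s_i\|^3\Big|\le3\|\dot s_i\|\,\|s_i\|^2
\]
is integrable, and $\|s_i\|$ has a limit. The limit is $0$, because $\|s_i\|^2$
is integrable. So the input of (\ref{eq:filter}) tends to $0$. Therefore
$\tilde q_i\to0$ and $\dot{\tilde q}_i\to0$, which is (\ref{eq:goal}).
\end{Proof}

\begin{Remark}
The network was used only through (\ref{eq:cut}) and the boundedness of the
weights. Theorem~\ref{thm} thus holds for all bounded, piecewise continuous,
nonnegative weights that satisfy (\ref{eq:cut}), with no dwell time. Likewise,
Assumption~\ref{as:vel} may be replaced by Assumption~\ref{as:S} together with
the boundedness of $\dot q_0$ along the one leader trajectory considered.
\end{Remark}

\section{An Example}

For the two-link manipulators simulated in \cite{LH16}, the entries of
$Y_i(q,w,x,y)$ are polynomials in $w,x,y$ whose coefficients are bounded
trigonometric functions of $q$. So (\ref{eq:Y}) holds, and Theorem~\ref{thm}
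applies to that controller as it stands. In general, however,
Assumption~\ref{as:EL} bounds only $Y_i\Theta_i$, whereas both proofs need a
bound on $Y_i\tilde\Theta_i$. The following example shows that the choice made
in Remark~\ref{rem:Y} cannot be omitted.

Take $N=n=1$ and drop the index of the follower. Let the plant be
$\ddot q=\tau$, let $a_{10}\equiv1$, and let the leader be a double integrator
with $q_0(t)=t$. All four assumptions hold. For any smooth $h$, Property~2
holds with $Y=(x,\ h(q))$ and $\Theta=(1,0)^\top$. Use unit gains and start the
observer with zero error. Then $s=\dot{\tilde q}+\tilde q$ and, with
$\tilde\Theta=(\theta_1,\theta_2)^\top$, the closed loop is
\begin{equation}\label{eq:ex}
 \dot s=-s-\dot{\tilde q}\,\theta_1+h(q)\theta_2,\quad
 \dot\theta_1=\dot{\tilde q}\,s,\quad
 \dot\theta_2=-h(q)s .
\end{equation}

We prescribe the motion first and then find $h$. Let $\psi\not\equiv0$ be
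smooth and supported in $(0,1)$, with $|\psi'|\le\frac12$, and put
\[
 \tilde q(t)=\sum_{k\ge1}2^{-k}\psi\big(2^k(t-k)\big),\qquad t\in\RR .
\]
Then $\tilde q$, $\dot{\tilde q}$ and $s$ are bounded and square integrable,
but $\dot{\tilde q}\not\to0$. Define
\[
 \theta_1=\int_0^t\dot{\tilde q}\,s,\qquad
 \theta_2=\Big(c-s^2-\theta_1^2-2\int_0^ts^2\Big)^{1/2},
\]
with $c$ so large that $\theta_2\ge1$. Since $q(t)=t+\tilde q(t)$ is a
diffeomorphism of $\RR$, the formula
\[
 h(q(t))=\big(\dot s+s+\dot{\tilde q}\,\theta_1\big)/\theta_2
\]
defines a smooth function $h$. The first two equations of (\ref{eq:ex}) hold by
construction, and the third follows by differentiating $\theta_2^2$. We have
thus found a closed-loop solution whose velocity error does not tend to zero.
By Theorem~\ref{thm}, this $h$ must be unbounded. The projection of
Remark~\ref{rem:Y} replaces it by $0$ and restores convergence.

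\section{Conclusion}

We have reproved the consensus theorem of \cite{LH16}, for EL followers with
the usual bounds, a linear leader of bounded velocity and a jointly connected
directed network, and have made explicit the choice of regression matrix on
which it depends. Two applications of one scalar lemma give the convergence of
the observer. The rest is the tracking analysis of a single robot.

\section*{Appendix}

A weighted digraph on the nodes $0,\ldots,N$ is given by numbers $a_{ij}\ge0$
with $a_{ii}=0$. When $a_{ij}>0$, there is an edge from $j$ to $i$, and $j$ is
a neighbor of $i$. Node $i$ is reachable from node $j$ if a chain of edges
leads from $j$ to $i$. The union of several digraphs on the same nodes has all
of their edges. Given finitely many weighted digraphs and a switching signal
$\sigma$ that selects among them, $\bar{\mathcal G}_{\sigma(t)}$ is the one
active at time $t$, and $a_{ij}(t)$ are its weights. These take finitely many
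values, so they are bounded and have a smallest positive value.

\begin{thebibliography}{99}

\bibitem{JLM03}
A.~Jadbabaie, J.~Lin and A.~S. Morse, ``Coordination of groups of mobile
autonomous agents using nearest neighbor rules,'' \emph{IEEE Trans. Autom.
Control}, vol.~48, no.~6, pp.~988--1001, 2003.

\bibitem{Moreau04}
L.~Moreau, ``Stability of continuous-time distributed consensus algorithms,''
arXiv:math/0409010, 2004.

\bibitem{RB05}
W.~Ren and R.~W. Beard, ``Consensus seeking in multiagent systems under
dynamically changing interaction topologies,'' \emph{IEEE Trans. Autom.
Control}, vol.~50, no.~5, pp.~655--661, 2005.

\bibitem{SL87}
J.-J.~E. Slotine and W.~Li, ``On the adaptive control of robot manipulators,''
\emph{Int. J. Robotics Research}, vol.~6, no.~3, pp.~49--59, 1987.

\bibitem{CH14}
H.~Cai and J.~Huang, ``Leader-following consensus of multiple uncertain
Euler-Lagrange systems under switching network topology,'' \emph{Int. J.
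General Systems}, vol.~43, no.~3--4, pp.~294--304, 2014.

\bibitem{CH16}
H.~Cai and J.~Huang, ``The leader-following consensus for multiple uncertain
Euler-Lagrange systems with an adaptive distributed observer,'' \emph{IEEE
Trans. Autom. Control}, 2016, doi:10.1109/TAC.2015.2504728.

\bibitem{LH16}
T.~Liu and J.~Huang, ``Adaptive leader-following consensus for uncertain
Euler-Lagrange systems under directed switching networks,'' arXiv:1604.07261,
2016.

\bibitem{SH12a}
Y.~Su and J.~Huang, ``Cooperative output regulation with application to
multi-agent consensus under switching network,'' \emph{IEEE Trans. Syst., Man,
Cybern. B}, vol.~42, no.~3, pp.~864--875, 2012.

\bibitem{SH12b}
Y.~Su and J.~Huang, ``Stability of a class of linear switching systems with
applications to two consensus problems,'' \emph{IEEE Trans. Autom. Control},
vol.~57, no.~6, pp.~1420--1430, 2012.

\bibitem{WLH16}
W.~Liu and J.~Huang, ``Adaptive leader-following consensus for a class of
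higher-order nonlinear multi-agent systems with directed switching networks,''
arXiv:1601.07071, 2016.

\bibitem{CSH22}
H.~Cai, Y.~Su and J.~Huang, \emph{Cooperative Control of Multi-agent Systems:
Distributed-Observer and Distributed-Internal-Model Approaches}. Springer,
2022.

\bibitem{LH18}
T.~Liu and J.~Huang, ``Discrete-time distributed observers over jointly
connected switching networks and an application,'' arXiv:1812.01407, 2018.

\bibitem{YMSHJ16}
T.~Yang, Z.~Meng, G.~Shi, Y.~Hong and K.~H. Johansson, ``Network
synchronization with nonlinear dynamics and switching interactions,''
arXiv:1401.6541, 2014.

\bibitem{Tao97}
G.~Tao, ``A simple alternative to the Barb\u{a}lat lemma,'' \emph{IEEE Trans.
Autom. Control}, vol.~42, no.~5, p.~698, 1997.

\end{thebibliography}

\end{document}
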